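# THE EXACT REGRET OF LEARNING-TO-LEARN UNDER POWER-LAW USER ACTIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the price that a recommender pays for not knowing its population of users. Each of $n$ users has a $d$-dimensional embedding drawn from an arbitrary unknown distribution, and the numbers of interactions follow a power law with exponent $\alpha>1$. We prove that the minimax log-loss regret against the Bayes oracle is asymptotic to a constant times $n^{d/(d+2\alpha-2)}$. The click model enters the constant only through its Fisher volume. The remaining factor is universal, and we evaluate it for large $d$. A two-time-scale learner, which gives active users nothing more than private stochastic gradient descent, attains the exact constant. The threshold between inactive and active users must be at least of order $n^{2/(d+2\alpha-2)}$. When $d>2(\alpha-1)^2$, a simple attention model attains the optimal order without knowing $\alpha$.

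## 1 INTRODUCTION

Consider a user who has just joined a recommendation system. Her first clicks are best predicted from what is known about other users. After many clicks, her own history says more than the population can. The two-time-scale model of [2TS] turns this observation into an architecture. Users below a threshold number of interactions are served by a shared, *inductive* model, and users above it receive private, *transductive* embeddings.

The analysis in [2TS] assumes a power law $p(T)\propto(T+1)^{-\alpha}$ for the history length. It chooses the threshold that minimizes an upper bound for online gradient descent, with the population mean as the shared initialization. This leaves open the questions behind the design. How well can *any* method do when the population has to be learned? Are two time scales enough? Where must the threshold lie? We answer these questions with **(i) an exact law for the regret** and **(ii) matching conditions on the threshold**.

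**Exact law.** A history of length $t$ locates an embedding to within $t^{-1/2}$. At this resolution there are about $Vt^{d/2}$ distinguishable tastes, where $V$ is the Fisher volume of the embedding space. Let $t_n$ be the length at which this number equals the expected number of users with more than $t$ interactions, and call these users *active*. We prove that

$$\text{minimax regret}=(\kappa+o(1))\times\text{expected number of active users},$$

where $\kappa$ depends only on $d$ and $\alpha$.

**Threshold.** A learner that shares only the first $t$ interactions of each user can have regret of optimal order if and only if $t\gtrsim t_n$. It can attain the exact constant whenever $t/t_n\to\infty$.

The contributions are as follows:

- We prove these two results for all regular analytic click models and all $\alpha>1$, with no assumption on the population. We deduce optimal rates for the excess risk after deployment, and a lower bound on model size (Section 2).
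- We give a polynomial-time two-stage method of optimal order. We also show that unknown item embeddings leave the exact law unchanged for catalogs of up to nearly $n^{d/(d+2\alpha-2)}$ items (Section 3).

## 2 THEORETICAL ANALYSIS: WHEN ARE TWO TIME SCALES OPTIMAL?

### 2.1 SETTING: LEARNING-TO-LEARN

The setting has three parts: the task of one user, the distribution of tasks, and the online problem.

**Individual Task.** A user has an embedding $\phi$ in a compact convex set $\Phi\subset\mathbb R^d$ with nonempty interior. Her interactions $z=(x,y)$ are i.i.d. The item or offer set $x$ has a known law $\nu$. The response $y$ takes finitely many values and has law $p_\phi(\cdot|x)$. Write

$$\ell(\phi,z)=-\log p_\phi(y|x),\qquad J(\phi)=\mathbb E_\phi\nabla^2\ell(\phi,z),\qquad V=\int_\Phi\sqrt{\det J(\phi)}\,d\phi .$$

We assume that, for some constant $B$:

- **(A1)** Each $\ell(\cdot,z)$ extends to a holomorphic function, bounded by $B$, on the complex $1/B$-neighborhood of $\Phi$.
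- **(A2)** $J(\phi)\succeq I_d/B$ on $\Phi$.
- **(A3)** For each $k\ge0$, some estimate $\hat\phi_k\in\Phi$ based on $k$ interactions satisfies $\mathbb E_\phi\|\hat\phi_k-\phi\|^2\le B/(k+1)$ for all $\phi\in\Phi$.

Logistic and softmax models with bounded items and nonsingular Fisher information satisfy these assumptions. Their expected loss is strongly convex and their gradients are bounded, so projected stochastic gradient descent (SGD) with steps proportional to $1/k$ gives (A3) (Nemirovski et al., 2009).

**A Distribution of Tasks.** The embeddings $\phi_1,\dots,\phi_n$ are i.i.d. from an arbitrary unknown distribution $G$ on $\Phi$. The history lengths $T_1,\dots,T_n$ are i.i.d. nonnegative integers, independent of the embeddings and interactions, with

$$\Pr(T>t)\sim c_0t^{-s},\qquad s=\alpha-1>0 .$$

Define $\gamma=d/(d+2s)$ and

$$t_n=(c_0n/V)^{2/(d+2s)},\qquad h_n=Vt_n^{d/2}=c_0nt_n^{-s}=V^{1-\gamma}(c_0n)^\gamma .\tag{1}$$

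Thus $h_n$ is asymptotic to the expected number of active users.

**Online Algorithm Design Problem.** The users' interactions are interleaved by any fixed, possibly random, rule that depends only on $(T_u)$. In each round the learner sees the past, the current user and $x$, and outputs a distribution $q$ for $y$. The Bayes oracle knows $G$ and outputs the posterior predictive distribution $q_G$ given that user's history. The **regret** is the learner's expected excess log loss, and its minimax value is

$$R_n=\inf_{\text{learner}}\ \sup_G\ \mathbb E\sum_{\text{rounds}}\mathrm{KL}(q_G\,\|\,q).$$

Constants $c,C>0$ may depend on $\Phi$, $B$ and the law of $T$.

### 2.2 ANALYSIS AND ITS IMPLICATIONS

All proofs are in Appendix A, where Eq. 12 identifies $\kappa$ as a capacity per unit volume of a Gaussian experiment.

**Theorem 2.1** (Exact law). *For every $d\ge1$ and $s>0$ there is a constant $\kappa=\kappa(d,s)\in(0,\infty)$ such that, in every model of Section 2.1,*

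$$R_n=(\kappa+o(1))\;V^{\frac{2s}{d+2s}}\,(c_0n)^{\frac d{d+2s}}.\tag{2}$$

*The convergence is uniform over click models with given $\Phi$ and $B$. For fixed $s$ and $d\to\infty$,*

$$\kappa(d,s)=\frac{d}{2s\,(2\pi e)^{s}}+O(\sqrt d).\tag{3}$$

Say that a learner has **threshold $t$** if its predictions for a user depend on the other users' data only through their first $t$ interactions. It may use the user's own past without restriction. Let $R_n(t)$ be the minimax regret among such learners.

A **two-time-scale learner** is a special case. One shared model predicts the first $t$ interactions of all users and sees nothing else. For $k>t$, a user's $k$-th response is predicted by the *private predictor* $p_{\hat\phi_{k-1}}$.

**Theorem 2.2** (Threshold). *For every $\varepsilon\in(0,s)$, all large $n$ and all integers $t\ge1$,*

$$c_\varepsilon\,h_n\,(t_n/t)^{s-\varepsilon}\ \le\ R_n(t)\ \le\ R_n+C\,h_n\,(t_n/t)^{s}.\tag{4}$$

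*A two-time-scale learner achieves the upper bound.*

Next consider a predictor that is trained on $n$ complete histories and deployed on a further user. Let $e_k$ be its expected excess loss over the oracle after $k$ interactions of that user. Its **lifetime risk** is $\sum_k\Pr(T>k)e_k$. Its **next-click risk** is $\sum_k\Pr(T=k)e_k$, which corresponds to the test scenario of [2TS] with one test item.

**Theorem 2.3** (Deployment).

1. *The minimax lifetime risk lies between $(\gamma\kappa-o(1))h_n/n$ and $(\kappa+o(1))h_n/n$.*
2. *If the trained model is stored in $b\ge1$ bits, its worst-case lifetime risk is at least $c\,b^{-2s/d}$, for every $n$.*
3. *If $d\ge3$ and $\Pr(T=k)\asymp(k+1)^{-\alpha}$, the minimax next-click risk is of exact order $t_n^{-\alpha}\asymp n^{-2\alpha/(d+2\alpha-2)}$.*

**Implication 1: Two time scales are enough.** If $t/t_n\to\infty$, however slowly, then $R_n(t)/R_n\to1$. Beyond this threshold, no architecture improves on private SGD in the leading term of the minimax regret.

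**Implication 2: The threshold must grow with the population.** We have $R_n(t)=O(R_n)$ exactly when $t\gtrsim t_n$, and a fixed threshold costs at least $n^{1-o(1)}$. The threshold derived in [2TS] is independent of $n$ because only a mean is shared there.

**Implication 3: Users near the threshold determine the cost.** The proof shows that users with $at_n<T\le bt_n$ account for all of Eq. 2 as $a\to0$ and $b\to\infty$. They are a vanishing fraction of the population. Their histories are long enough to be Gaussian, which is why $\kappa$ does not depend on the click model.

## 3 METHODOLOGY

The shared model that attains $\kappa$ is defined by a minimax problem, and we do not claim that it is efficient. This section gives an explicit method of optimal order.

### 3.1 TWO-TIME-SCALE ATTENTION MODEL

For each $t=1,2,4,\dots$, the model either stores a multiset $\mathcal D_t$ of embeddings or declares the scale private. Suppose a user has history $z_1,\dots,z_{k-1}$ with $t/2<k\le t$. At a private scale we predict with $p_{\hat\phi_{k-1}}$. Otherwise we predict with

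$$q(y|x)=\sum_{\psi\in\mathcal D_t}w_\psi\,p_\psi(y|x),\qquad w_\psi\propto\exp\Big(-\sum_{i<k}\ell(\psi,z_i)\Big).\tag{5}$$

### 3.2 TWO-STAGE TRAINING

Sort the training users so that $T_{(1)}\ge T_{(2)}\ge\cdots$, and put

$$\delta_t=\min_{1\le K\le n}\Big\{\frac{t^{d/2}}K+\frac t{T_{(K)}}\Big\},$$

with minimizer $K_t$. The scale $t$ is private if $\delta_t>1$. Since $\delta_t$ increases with $t$, this defines a threshold from the data. Each remaining scale is trained as follows.

**Stage 1.** Compute a transductive embedding $\hat\phi$ for each of the $K_t$ most active users, from her first $T_{(K_t)}$ interactions.

**Stage 2.** Take a grid of side $c_1/\sqrt t$, where $c_1$ is small in terms of $d$ and $B$. Let $\mathcal D_t$ consist of the Stage 1 embeddings and two copies of every vertex of the grid cubes that meet $\Phi$.

Each $\mathcal D_t$ has $O(n)$ elements, and the method does not use $\alpha$ or $c_0$.

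**Theorem 3.1.** *If $d>2s^2$, this method has lifetime risk $O(h_n/n)$, uniformly in $G$. If $d>2(s^2+s+1)$ and $\Pr(T=k)\asymp(k+1)^{-\alpha}$, it also has next-click risk $O(t_n^{-\alpha})$.*

Both orders are optimal by Theorem 2.3. For $\alpha\le3$, both dimension conditions hold once $d\ge15$.

### 3.3 UNKNOWN ITEM EMBEDDINGS

Consider the logistic model with $m$ items shown uniformly at random. The embeddings $X=(x_1,\dots,x_m)$ satisfy $\|x_i\|\le B_x$ and $m^{-1}\sum_ix_ix_i^\top\succeq\mu I_d$, for fixed $B_x,\mu>0$. The learner sees only item indices, while the oracle knows both $G$ and $X$. Let $h_n(X)$ be Eq. 1 with the Fisher volume determined by $X$.

**Theorem 3.2.** *One learner has regret at most $(\kappa+o(1))h_n(X)+Cm\log n$, uniformly in $G$ and $X$.*

When $m\log n=o(n^\gamma)$, this matches the lower bound for known $X$, for every $X$ at once.

## 4 RELATED WORK

**Learning-to-learn.** Denevi et al. (2019) and [2TS] bound the risk of gradient methods through the variance of the tasks. Baxter (1997) and Jeon et al. (2024) express the cost of learning a prior as a mutual information, which grows like $\log n$ for a parametric family of priors. We treat all priors and obtain the minimax constant.

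**Empirical Bayes.** Nearly parametric rates are known for Gaussian and Poisson mixtures with light-tailed priors and noise of fixed scale (Polyanskiy & Wu, 2021; Soloff et al., 2021; Wang & Li, 2026). Under a power law, the relevant noise level tends to zero and the rate changes polynomially. Vinayak et al. (2019) estimate a binomial mixing distribution in Wasserstein distance. The closest work on unequal histories is Lee & Kennedy (2026). They obtain minimax rates, up to constants, for a smooth one-dimensional binomial mixing density at a point. We study prediction, without smoothness and in every dimension.

**Universal prediction.** Clarke & Barron (1994) showed that the Fisher volume determines the constant term of the minimax regret for a single parametric source. Eq. 2 is a counterpart for a population of sources, where the volume enters the leading term. Entropy methods (Haussler & Opper, 1997; Yang & Barron, 1999) give orders of growth for nonparametric classes. Szpankowski & Weinberger (2012) give precise pointwise redundancies for alphabets proportional to the sample size, a noiseless relative of Proposition A.3. Our proof uses moment matching as in Ghosal & van der Vaart (2001), Le Cam's local asymptotic normality, and tiling in the manner of Zador (1982).

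**Cold-start problem.** Attention over the embeddings of active users was proposed by Wu et al. (2021). Theorem 3.1 shows that a likelihood-weighted form of this idea is minimax optimal in order. The symmetrization in its proof, also used in Appendix A.2, is familiar from multi-sample information bounds (Poole et al., 2019).

## 5 CONCLUSION

Under power-law activity, the minimax cost of learning a population is a universal constant per active user, and two time scales achieve it. The results are asymptotic for fixed $d$ and worst-case over $G$. They assume a well-specified click model, items that the learner does not choose, and activity independent of taste. We do not have a closed form for $\kappa$ at fixed $d$, or an efficient learner that attains it.

## A PROOFS

**Setting (A).** Assume Section 2.1, with $x$ in a Polish space. Let $D_u$ be the length and history of user $u$, and let $D^k=(D_1,\dots,D_k)$.

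By Cauchy's estimates, the derivatives of $\ell$ of each order are uniformly bounded near $\Phi$. By the identity theorem, $p_\phi$ is a probability distribution for all real $\phi$ near $\Phi$. Hence scores are centered with covariance $J$, and $\mathrm{KL}(p_\phi\|p_{\phi'})\le C\|\phi-\phi'\|^2$.

The oracle's prediction is the conditional mean of $p_\phi$. By convexity and (A3), the private predictor therefore satisfies

$$e_k\le C/(k+1).\tag{6}$$

The **capacity** of an experiment is the supremum of $I(G;\text{data})$ over finitely supported priors on $G$. We use four standard facts.

**(I1) Regret is capacity.** For any family of laws $P_G$ on a Polish space, the capacity equals $\inf_Q\sup_G\mathrm{KL}(P_G\|Q)$ (Haussler, 1997). In particular, it bounds the information under every prior.

A learner, combined with the true laws of arrivals and items, defines a law $Q$ of the whole record, and its regret is $\mathrm{KL}(P_G\|Q)$. Conversely, by the chain rule, predicting with the conditionals of any $Q$ has regret at most $\mathrm{KL}(P_G\|Q)$. So $R_n$ is the capacity of $D^n$.

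**(I2) Subadditivity.** If $Y$ and $Y'$ are independent given $G$, then $I(G;Y,Y')\le I(G;Y)+I(G;Y')$.

**(I3) Concavity.** For conditionally i.i.d. users, $I(k)=I(G;D^k)$ is nondecreasing and concave, with $I(0)=0$. Hence

$$\min(1,N/k)\,I(k)\le I(N)\le\max(1,N/k)\,I(k).$$

**(I4) Splitting.** Let $\mathrm{Cap}_S(N)$ be the capacity of $N$ such users when $G$ is supported on $S$. For a partition $S_1,\dots,S_M$ of $S$,

$$\mathrm{Cap}_S(N)\le\log\binom{N+M}{M}+\max_{\sum k_j=N}\sum_j\mathrm{Cap}_{S_j}(k_j).\tag{7}$$

To see this, reveal the part containing each $\phi_u$. These labels depend on $G$ only through their counts, which gives the first term. Given the labels, apply (I2).

We begin with a bound for a single scale.

**Proposition A.1.** *Suppose all histories have length at most $t$, where $t\ge1$, and $S\subset\Phi$ is covered by $K$ balls of radius $t^{-1/2}$. Then for every $\varepsilon\in(0,1)$,*

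$$\mathrm{Cap}_S(N)\le C_\varepsilon K^{1-\varepsilon}N^\varepsilon .$$

*Proof.* By data processing, we may take all lengths equal to $\lfloor t\rfloor$. Let $\delta=c/\sqrt t$ with $c$ small, and partition $S$ into $M\le CK$ cells of diameter at most $\delta/2$. Fix a cell and a point $\psi$ in it. For $w$ in the closed unit polydisc, put

$$\Lambda(w)=\exp\sum_{i}\big[\ell(\psi,z_i)-\ell(\psi+\delta w,z_i)\big].$$

By Taylor's theorem, both $|\Lambda(w)|$ and $1/|\Lambda(w)|$ are at most

$$E=C\exp\Big(C\,t^{-1/2}\Big\|\sum_i\nabla\ell(\psi,z_i)\Big\|\Big).$$

Hoeffding's inequality gives $\mathbb E_\psi E^3\le C$. By Cauchy's estimates, $\Lambda(w)=\sum_\omega a_\omega w^\omega$ with $|a_\omega|\le E$ for every multi-index $\omega$.

For $G$ on the cell, let $m_\omega(G)=\int((\phi-\psi)/\delta)^\omega dG$, so that $|m_\omega|\le2^{-|\omega|}$. The likelihood ratio of one history under $G$, relative to $\psi$, is $\sum_\omega a_\omega m_\omega(G)\ge1/E$. Therefore

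$$\mathrm{KL}(P_G\|P_{G'})\le\chi^2(P_G\|P_{G'})\le C\,\|m(G)-m(G')\|_1^2 .$$

For $k\ge1$, discard the moments of degree above $C\log 2k$ and round the others to precision $(2k)^{-C}$. This yields an $\ell^1$-net of radius $k^{-1/2}$ and log-cardinality $O(\log^{d+1}2k)$. Taking $Q$ in (I1) to be the uniform mixture over the net, the capacity of the cell with $k$ users is at most $C\log^{d+1}2k\le C_\varepsilon k^\varepsilon$.

Now apply Eq. 7. Concavity gives $\sum_jk_j^\varepsilon\le M^{1-\varepsilon}N^\varepsilon$, and

$$\log\binom{N+M}M\le M\log\Big(1+\frac NM\Big)+N\log\Big(1+\frac MN\Big)\le C_\varepsilon M^{1-\varepsilon}N^\varepsilon.\qquad\square$$

The expected number of users with $T>t/2$ is at most $Cnt^{-s}$. Condition on the lengths and apply Jensen's inequality. The first $t$ interactions of these users then have capacity at most

$$C_\varepsilon\,t^{(1-\varepsilon)d/2}(nt^{-s})^\varepsilon\le C_\varepsilon\,h_n\,(t/t_n)^{(d/2+s)(\gamma-\varepsilon)}.\tag{8}$$

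The exponent can be given either sign by the choice of $\varepsilon$. This will confine the problem to $t\asymp t_n$.

### A.1 PROOF OF THEOREM 2.1: THE LIMIT

Let $\pi$ be a distribution on $[a,b]\subset(0,\infty)$. In the **Gaussian experiment**, $G$ lives on $[0,L]^d$. Each user reveals $\tau$ and $Z=\theta+\tau^{-1/2}\xi$, where $\theta\sim G$, $\tau\sim\pi$ and $\xi\sim N(0,I_d)$ are independent. Let $r_L(k)$ be the capacity with $k$ users, and define

$$\bar r_L(v)=\sup\{\mathbb E\,r_L(K):\ K\ge0\text{ bounded and integer-valued},\ \mathbb EK\le v\}.$$

This function is concave and nondecreasing.

In the next two propositions $t\to\infty$, and the lengths are i.i.d. with $T/t\in[a,b]$ and $T/t\Rightarrow\pi$. The click model may vary with $t$, with $\Phi$ and $B$ fixed. This gives the uniformity claimed in the theorem.

**Proposition A.2.** *Fix $L$ and $k$. Let $S_t=\psi_t+A_t[0,L]^d\subset\Phi$, where $tA_t^\top J(\psi_t)A_t\to I_d$. Then $\mathrm{Cap}_{S_t}(k)\to r_L(k)$.*

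*Proof.* Let $\Lambda(\theta)$ be the likelihood ratio of $\psi_t+A_t\theta$ to $\psi_t$ for one user. Uniformly on the cube,

$$\log\Lambda(\theta)=\theta^\top\Delta-\tfrac12\theta^\top\Gamma\theta+O(t^{-1/2}),$$

where $\Delta=-A_t^\top\sum_i\nabla\ell(\psi_t,z_i)$ and $\Gamma=A_t^\top\sum_i\nabla^2\ell(\psi_t,z_i)A_t$.

Under $\psi_t$, the central limit theorem and the law of large numbers for bounded arrays give $(\Delta,\Gamma)\Rightarrow(\sqrt\tau\xi,\tau I_d)$. Thus $\Lambda$ converges in law, in $C([0,L]^d)$, to the likelihood ratio process of the Gaussian experiment. By Hoeffding's inequality, every moment of $\|\Lambda\|_\infty$ stays bounded.

Put $f(v)=v\log v$ and $W_G=\prod_{u\le k}\int\Lambda_u\,dG$. Under a prior $\Pi$, the mutual information is

$$\mathbb E_{\psi_t}\Big[\int f(W_G)\,d\Pi-f\Big(\int W_G\,d\Pi\Big)\Big].$$

Use Skorokhod's representation to make the $\Lambda_u$ converge uniformly, almost surely. The bracket then converges uniformly in $\Pi$. It is bounded by $2+2\prod_u\|\Lambda_u\|_\infty^2$, which is uniformly integrable. So the information converges uniformly in $\Pi$. $\square$

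Propositions A.1 and A.2 give, for $L\ge1$,

$$r_L(k)\le C\sqrt{L^dk},\qquad\bar r_L(v)\le C\sqrt{L^dv}.\tag{9}$$

**Proposition A.3.** *Let $h=Vt^{d/2}$ and suppose $N/h\to\lambda\in(0,\infty)$. Then both of the following limits exist, and they are equal:*

$$\lim_{t\to\infty}\frac{\mathrm{Cap}_\Phi(N)}h=\lim_{L\to\infty}\frac{\bar r_L(\lambda L^d)}{L^d}=:F(\lambda,\pi).$$

*Proof.* **Tiling.** Fix a side length $L'$. Cut $\mathbb R^d$ into cubes of side $t^{-1/4}$. In each cube $U$ that meets $\Phi$, choose $\psi_U\in U\cap\Phi$ and put $A_U=(tJ(\psi_U))^{-1/2}$. Partition $U\cap\Phi$ by the lattice translates of the tile $A_U[0,L')^d$. Call a tile *full* if it lies in $U\cap\Phi$.

The other tiles that are used lie within $O(t^{-1/2})$ of $\partial\Phi$ or of a cube face. This region has volume $o(1)$, and the tiles cover it with bounded multiplicity, so there are $o(h)$ of them.

Since $J$ is Lipschitz, each full tile has Fisher volume $(1+o(1))L'^dt^{-d/2}$. The number of full tiles is therefore $M=(1+o(1))h/L'^d$. Proposition A.2 holds along every sequence of full tiles, or of their subcubes of a fixed side, and hence uniformly over them.

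**Upper bound.** Take $L'=L\ge1$ and fix $\eta>0$. For large $t$, every full tile has capacity at most $r_L(k)+\eta k$ for *all* $k$. Indeed, Proposition A.1 bounds it by $C\sqrt{L^dk}\le\eta k$ for large $k$, and Proposition A.2 covers the finitely many remaining $k$.

In Eq. 7, the full tiles thus contribute at most $M\bar r_L(N/M)+\eta N$. By Proposition A.1 and Cauchy–Schwarz, the other pieces contribute at most $C\sqrt{L^d\,o(h)\,N}=o(h)$. For the counting term use $\log\binom{N+M'}{M'}\le M'\log(e(1+N/M'))$, where $M'\sim M$ is the total number of pieces.

The finite concave function $\bar r_L$ is continuous at $\lambda L^d$. Letting $\eta\to0$ gives

$$\limsup_t\frac{\mathrm{Cap}_\Phi(N)}h\le\frac{\bar r_L(\lambda L^d)+1+\log(1+\lambda L^d)}{L^d}.\tag{10}$$

**Lower bound.** Take $L'=L+2\sqrt L$, and let $S_j$ be the central subcube of side $L$ in the $j$-th full tile. Choose a bounded $K$ with $\mathbb EK\le\lambda L^d$ and $\mathbb E\,r_L(K)\ge\bar r_L(\lambda L^d)-1$. Assign integers $k_j$ in the support of $K$ to the tiles, with empirical law tending to that of $K$.

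Since $N/M\to\lambda L'^d>\mathbb EK$, for large $t$ there is a probability vector with $p_j\ge k_j/N$. Let $G=\sum_jp_jG_j$, where the $G_j$ are independent random distributions on the $S_j$. Write $I_j(k)$ for the information about $G_j$ in $k$ users drawn from it. By Proposition A.2, we can choose the priors so that $I_j(k_j)\ge r_L(k_j)-1$.

The number $N_j$ of users in $S_j$ stochastically dominates $\mathrm{Bin}(N,k_j/N)$. So $\mathbb E\min(1,N_j/k_j)\ge1-k_j^{-1/2}$ when $k_j\ge1$. The labels are independent of $G$, and given the labels the tiles are independent experiments. By (I3) and Eq. 9,

$$I(G;D^N,\text{labels})=\sum_j\mathbb E\,I_j(N_j)\ge\sum_j\big(r_L(k_j)-CL^{d/2}\big).$$

It remains to remove the labels. Measure distances in units of $t^{-1/2}$. Distinct sets $S_j$ are at least $c\sqrt L$ apart, and at most $C(1+r/L)^d$ of them lie within distance $r$ of any point. Hence the weights $w_j(v)=\exp(-\mathrm{dist}(v,S_j)/L^{1/4})$ satisfy

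$$\sum_jw_j(v)\le1+C\sum_{i\ge0}(i+2)^d\,e^{-\max(c\sqrt L/2,\ iL)/L^{1/4}}=1+o_L(1),$$

where $o_L(1)\to0$ as $L\to\infty$, uniformly in $v$ and $t$.

Guess a user's label with probabilities proportional to $w_j(\hat\phi_T)$. Conditional entropy is at most the expected log loss of this guess, so (A3) gives

$$H(\text{label}\mid D)\le L^{-1/4}\sqrt{B/a}+o_L(1)=o_L(1).$$

Removing all the labels costs at most $N\,o_L(1)$. Therefore

$$\liminf_t\frac{\mathrm{Cap}_\Phi(N)}h\ge\frac{\bar r_L(\lambda L^d)-CL^{d/2}}{(L+2\sqrt L)^d}-o_L(1).\tag{11}$$

By Eq. 9, $f_L=L^{-d}\bar r_L(\lambda L^d)$ is bounded. Eqs. 10 and 11 give

$$\limsup_Lf_L\le\liminf_t\frac{\mathrm{Cap}_\Phi(N)}h\le\limsup_t\frac{\mathrm{Cap}_\Phi(N)}h\le\liminf_Lf_L.\qquad\square$$

*Proof of Eq. 2.* Fix $0<a<b<\infty$. Let $\lambda=a^{-s}-b^{-s}$, and let $\pi$ have density $s\tau^{-s-1}/\lambda$ on $(a,b]$. Write $F_{a,b}=F(\lambda,\pi)$.

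The number of users with $at_n<T\le bt_n$ is binomial, and its ratio to $\lfloor\lambda h_n\rfloor$ tends to $1$ in $L^1$. Their rescaled lengths converge in law to $\pi$. By (I3) and Proposition A.3, these users have capacity $(F_{a,b}+o(1))h_n$.

Divide the other users into dyadic classes $T\in(t/2,t]$. Apply Eq. 8 with $\varepsilon<\gamma$ below the band and with $\varepsilon>\gamma$ above it. Both sums are geometric. By (I2), for some $\eta>0$,

$$F_{a,b}\le\liminf_n\frac{R_n}{h_n}\le\limsup_n\frac{R_n}{h_n}\le F_{a,b}+C(a^\eta+b^{-\eta}).$$

Thus $R_n/h_n$ converges to the finite limit

$$\kappa(d,s)=\sup_{0<a<b<\infty}F_{a,b},\tag{12}$$

which depends only on $d$ and $s$. Positivity is proved next. $\square$

### A.2 PROOF OF THEOREM 2.1: THE CONSTANT

Here $H$ denotes differential entropy, and $O(\cdot)$ in the limit $d\to\infty$ depends only on $s$.

**Lower bound.** Fix an integer $A\ge2$ and let $k=\lfloor\lambda L^d\rfloor$. Let $G$ be uniform on $Ak$ independent uniform points of the cube. Condition on the precisions. Then

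$$H(Z_u\mid G)\le\log(Ak)+\tfrac d2\log(2\pi e/\tau_u).$$

Suppose $\theta_1,\dots,\theta_{u-1}$ take $j$ distinct values. Given them, $\theta_u$ is a fresh uniform point with probability $1-j/(Ak)$, and in that case $Z_u$ has entropy at least $d\log L$. Otherwise $Z_u$ has a density $f$ that averages $j$ Gaussians.

Given $j$, the centers of these Gaussians are independent and uniform. Hence

$$\mathbb E\int f^2\le j^{-1}(\tau_u/4\pi)^{d/2}+L^{-d}.$$

Use $H(f)\ge-\log\int f^2$, concavity of entropy, and the fact that $j\log(1+v/j)$ increases in $j$. This gives

$$H(Z_u\mid Z^{u-1})\ge H(Z_u\mid\theta^{u-1})\ge d\log L-\frac1A\log\Big(1+\frac{L^d}k\Big(\frac{\tau_u}{4\pi}\Big)^{d/2}\Big).$$

Subtract the two entropies, sum over $u$, and let $L\to\infty$:

$$F_{a,b}\ge\lambda\,\mathbb E_\tau\Big[\frac d2\log\frac\tau{2\pi e}-\log(A\lambda)-\frac1A\log\Big(1+\frac{(\tau/4\pi)^{d/2}}\lambda\Big)\Big].$$

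For fixed $d$, take $A=2$ and $b=2a$. As $a\to\infty$, the bracket is $\frac12(\frac d2+s)\log a+O(1)$, so $\kappa>0$.

For large $d$, take $A=d$, $a=2\pi e$ and $b\to\infty$. Then $\mathbb E\log(\tau/a)\to1/s$, so $\kappa\ge d/(2s(2\pi e)^s)-O(\log d)$.

**Upper bound.** Let $d\ge\max(4,2s+2)$, $\sigma=\sqrt d$ and $K=\lceil L^d/d\rceil$, with $L$ an integer. Under any prior, let $U=(U_1,\dots,U_K)$ be $K$ additional observations of precision $\sigma$. Let $Z_\tau$ be a further observation of precision $\tau$, and put $i(\tau)=I(G;Z_\tau\mid U)$. The information in $k$ users is at most

$$I(G;U)+k\,\mathbb E\,i(\tau).\tag{13}$$

Reveal the unit cubes that contain the means of the $U_i$. Each mean is within $\sqrt d/2$ of the center of its cube, so the argument for Eq. 7 gives

$$I(G;U)\le K\big(1+\log(1+d)+\sigma d/8\big)=O(\sqrt d)\,L^d .$$

Define $\tau_0$ by $1/\tau_0=1/(2\pi e)+1/\sigma$. For $\tau\le\tau_0$, write $Z_\tau$ as a new copy $U_0$ plus Gaussian noise with density $g$ and precision $\tau'=(1/\tau-1/\sigma)^{-1}\le2\pi e$.

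Let $w(z)=\exp(-\mathrm{dist}(z,[0,L]^d)/\sqrt L)$, so that $\int w\sim L^d$. For $0<\eta\le1$, define the densities

$$q(z)=\frac{\sum_{j=1}^Kg(z-U_j)+\eta w(z)}{K+\eta\int w},\qquad\bar p(z)=\frac{\sum_{j=0}^Kg(z-U_j)}{K+1}.$$

Let $p_G$ be the density of $Z_\tau$ given $G$. Since $q$ depends only on $U$, we have $i(\tau)\le\mathbb E\log(p_G/q)(Z_\tau)$. By symmetry of $U_0,\dots,U_K$,

$$\mathbb E\log(p_G/\bar p)(Z_\tau)=-\mathbb E\,\mathrm{KL}(\bar p\|p_G)\le0 .$$

Moreover, $\bar p/q\le(1+\eta\int w/K)\max\{1,\,g(z-U_0)/(\eta w(z))\}$. Uniformly in the prior and in $\tau\in[a,\tau_0]$, it follows that

$$i(\tau)\le\eta d+\mathbb E\log_+\frac{g(Z_\tau-U_0)}\eta+o_L(1).$$

We distinguish three ranges.

- For $\tau\le1$, take $\eta=\max g\le(\tau/\pi)^{d/2}$. Then $i(\tau)\le d(\tau/\pi)^{d/2}+o_L(1)$.
- For $1<\tau\le\tau_0$, take $\eta=1/d$. Here $\log g(Z_\tau-U_0)\le(d-\|\xi\|^2)/2$ with $\xi$ standard Gaussian, so $i(\tau)\le O(\sqrt d)+o_L(1)$.
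- For $\tau>\tau_0$, adding noise gives $H(Z_\tau|U)\le H(Z_{\tau_0}|U)$ and $I(\theta;Z_\tau|G)\ge I(\theta;Z_{\tau_0}|G)$. Since $H(Z_\tau|G)=I(\theta;Z_\tau|G)+\frac d2\log(2\pi e/\tau)$, we get $i(\tau)\le i(\tau_0)+\frac d2\log(\tau/\tau_0)$.

The resulting bound on Eq. 13 is affine in $k$ and free of the prior, so it also bounds $\bar r_L$. Integrating against $s\tau^{-s-1}d\tau$ yields, for all $a$ and $b$,

$$F_{a,b}\le O(\sqrt d)+\frac d{2s}\tau_0^{-s}=\frac d{2s(2\pi e)^s}+O(\sqrt d).\qquad\square$$

### A.3 PROOFS OF THEOREMS 2.2 AND 2.3

**Proposition A.4.** *For every $b\ge1$ there is a prior with the following property. Let $Y$ be side information that is independent of a new user $D$ given $G$, with $I(G;Y)\le b$. Then every predictor based on $Y$ has average regret at least $cb^{-2s/d}$ on that user, even if it is told her history length.*

*Proof.* By Theorem 2.1, there are $m\le Cb^{1/\gamma}$ and a prior with $I(G;D^m)\ge2b$. For $m$ new users, (I2) gives

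$$m\,I(G;D\mid Y)\ge I(G;D^m\mid Y)\ge I(G;D^m)-I(G;Y)\ge b .$$

As in (I1), the average regret has the form $\mathbb E\,\mathrm{KL}(P_G\|Q_Y)$. This is at least $I(G;D\mid Y)\ge cb^{1-1/\gamma}$, and $1-1/\gamma=-2s/d$. $\square$

*Proof of Theorem 2.2.* Histories truncated at $t$ have capacity at most $R_n$. Use a minimax learner for them as the shared model. By Eq. 6, the private predictors add at most

$$Cn\sum_{k>t}\Pr(T\ge k)/k\le Cnt^{-s}.$$

This is the upper bound.

For $t>t_n$, the lower bound follows from $R_n(t)\ge R_n$. For $t\le t_n$, fix a user, and let $Y$ consist of the lengths and truncated histories of all the others. Group them dyadically by truncated length and sum Eq. 8, with $\gamma\varepsilon/s$ in place of $\varepsilon$. Under every prior,

$$I(G;Y)\le b:=C_\varepsilon h_n(t/t_n)^{(d/2)(1-\varepsilon/s)},$$

and $b\ge1$ if $C_\varepsilon$ is large.

Given all the lengths, the arrival order is independent randomization. So Proposition A.4 applies to every user, with the same prior. The total regret is at least $cnb^{-2s/d}$, which proves the claim because $nh_n^{-2s/d}\asymp h_n$. $\square$

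*Proof of Theorem 2.3.* **Part 1.** Take a minimax learner for $n+1$ users who arrive one after another. Average the predictors that it would use after $0,1,\dots,n$ training users. By convexity, the lifetime risk is at most $R_{n+1}/(n+1)$.

For the lower bound, let $m=\lceil(1+\eta)n\rceil$ and choose a prior with $I(G;D^m)\ge R_m-1$. By (I3),

$$I(G;D_{n+1}\mid D^n)\ge\frac{R_m-R_n-1}{m-n}\sim\frac{\kappa h_n}n\cdot\frac{(1+\eta)^\gamma-1}\eta .$$

The left side bounds the average lifetime risk from below. Let $\eta\to0$.

**Part 2.** Apply Proposition A.4 with $Y$ the stored model.

**Part 3.** For dyadic $t\le t_n$, let $N_t$ count the training users with $T\ge t$. A binomial variable satisfies $\mathbb E(N_t+1)^{-1}\le1/\mathbb EN_t\le Ct^s/n$. Truncate these users at $t$, and apply Proposition A.1 with the averaging of Part 1. This gives a predictor with

$$\sum_{k<t}e_k\le C\,\mathbb E\Big(\frac{t^{d/2}}{N_t+1}\Big)^{1-\varepsilon}\le C(t/t_n)^\rho,\qquad\rho=(d/2+s)(1-\varepsilon).$$

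Use it for the interactions numbered in $(t/2,t]$, and use the private predictor when $t>t_n$. Since $d\ge3$, we can make $\rho>\alpha$. The next-click risk is then at most

$$C\sum_{t\text{ dyadic}}t^{-\alpha}\min\{1,(t/t_n)^\rho\}\le Ct_n^{-\alpha}.$$

Conversely, take any predictor and replace it by the private predictor for $k\ge At_n$. These terms contribute at most $C(At_n)^{-s}$ to the lifetime risk. For a large constant $A$, Part 1 therefore supplies $G$ with

$$\sum_{k<At_n}\Pr(T>k)\,e_k\ge ct_n^{-s}.$$

In this range $\Pr(T=k)\ge c\Pr(T>k)/(At_n)$. So the original predictor has next-click risk at least $ct_n^{-\alpha}$. $\square$

### A.4 PROOFS FOR SECTION 3

*Proof of Theorem 3.1.* Condition on the training lengths and fix a scale with $\delta_t\le1$. Write $K=K_t$. Let $P_\phi$ be the likelihood of $t$ interactions, and let $Q$ be the average of $P_\psi$ over $\psi\in\mathcal D_t$. Eq. 5 predicts with the conditionals of $Q$. Its total excess loss at this scale is therefore at most $\mathbb E\,\mathrm{KL}(P_G\|Q)$.

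Every $\phi\in\Phi$ is a convex combination of the vertices $v$ of its grid cube. The log-likelihood has Hessian bounded by $Ct$. For small $c_1$, Taylor's theorem thus gives $2\max_vP_v\ge P_\phi$ on every history.

Let $(\phi^i,\hat\phi^i)$, $1\le i\le K$, be the true and estimated embeddings of the selected users. Let $\phi^0$ be the new user's embedding, and let $\hat\phi^0$ be its estimate from an independent, fictitious history of length $T_{(K)}$. The $K+1$ pairs are i.i.d. Put

$$\bar P=\frac1{K+1}\sum_{i=0}^KP_{\phi^i},\qquad\hat P=\frac1{K+1}\sum_{i=0}^KP_{\hat\phi^i}.$$

The grid terms dominate $P_{\hat\phi^0}$, and there are at most $Ct^{d/2}$ of them. Hence $\hat P\le(1+Ct^{d/2}/K)\,Q$.

By symmetry of the pairs, we may draw the new history from $\bar P$ when computing $\mathbb E\log(P_G/\hat P)$. Consequently,

$$\mathbb E\,\mathrm{KL}(P_G\|Q)\le\frac{Ct^{d/2}}K-\mathbb E\,\mathrm{KL}(\bar P\|P_G)+\mathbb E\,\mathrm{KL}(\bar P\|\hat P)\le\frac{Ct^{d/2}}K+\frac{Ct}{T_{(K)}}.$$

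The last step uses joint convexity and (A3). Together with Eq. 6, this shows that every scale has total excess loss at most $C\min(1,\delta_t)$.

Let $\beta=(d/2+s)/(1+s)$. For $t\le t_n$, put $t'=t(t_n/t)^\beta$, and let $N$ count the training users with $T\ge t'$. Taking $K=N$ when $N\ge1$ gives

$$\mathbb E\min(1,\delta_t)\le\mathbb E\frac{2t^{d/2}}{N+1}+\frac t{t'}\le\frac{Ct^{d/2}t'^s}n+\frac t{t'}\le C(t/t_n)^\beta .$$

The two risks are thus bounded by $C\sum_{t\text{ dyadic}}t^{-r}\min\{1,(t/t_n)^\beta\}$, with $r=s$ and $r=s+1$ respectively. This sum is $O(t_n^{-r})$ when $\beta>r$, which gives the two conditions on $d$. $\square$

*Proof of Theorem 3.2.* Put $t=\lceil n^{1/s}\rceil$. After a user's first $t$ interactions, predict each item by the add-one estimate from her own responses to that item. With $N$ such responses its KL risk is at most $1/(N+1)$, so $e_k\le m/(k+1)$. These rounds cost at most $Cmnt^{-s}\le Cm$ in total.

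The truncated record has at most $nt$ interactions. Cover the admissible $X$ by admissible points, to precision $1/(n^2t)$ per item. The net has log-cardinality at most $Cm\log n$. For each net point $X'$, choose a law $Q_{X'}$ of the truncated record with worst-case divergence at most $R_n(X')+1$. Predict with the uniform mixture of these laws.

For the net point nearest to $X$, we have $P_{G,X}\le e^{C/n}P_{G,X'}$ pointwise. Since $\mathbb E_P\log_+(P/Q)\le\mathrm{KL}(P\|Q)+1$,

$$\mathrm{KL}(P_{G,X}\|Q_{X'})\le C/n+e^{C/n}\big(R_n(X')+2\big).$$

By the uniformity in Theorem 2.1 and the Lipschitz dependence of $V$ on $X$, the right side is $(\kappa+o(1))h_n(X)$. Mixing over the net adds at most $Cm\log n$. $\square$
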